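# The Number of Classification Functions in Box-constrained Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary Support Vector Machine (SVM) is Fisher consistent, fits every linearly separable sample with zero loss, and has a dual problem with box constraints only once its intercept is penalized. Each standard Multicategory SVM (MSVM) with $k-1$ functions for $k$ classes gives up one of these properties. In this paper, we ask how many functions are needed to keep all three. For $k\ge3$ and losses that treat the labels symmetrically, the answer is exactly $\min\{2k-2,\,k(k-1)/2\}$, with any prediction rule allowed. Below this number, every symmetric convex loss that fits separable samples, and is a finite sum of nonnegative convex terms of rank at most $k-2$, has at best a square-root comparison inequality. We also consider box-constrained losses whose minimal risk is the Bayes error and which fit separable data through one fixed affine map. These need exactly $2k-1$ functions with symmetry, and $3k/2+O(\sqrt k)$ without it. The value $2k-1$ is attained by a new angle-based MSVM with $2(k-1)$ dual variables per observation.

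**Keywords:** Box Constraints; Comparison Inequality; Fisher Consistency; Linear Separability; Multicategory Classification

## 1 Introduction

The Support Vector Machine (SVM, Cortes and Vapnik, 1995) combines three useful properties. Its loss is Fisher consistent, so it targets the Bayes rule when the function class is rich. It fits any linearly separable sample with zero loss, so it also behaves well with a small function class. Finally, with a penalized intercept its dual problem has box constraints only, and can be solved one coordinate at a time in closed form.

For $k\ge3$ classes, it has proved difficult to keep these properties in one Multicategory SVM (MSVM). The losses of Weston and Watkins (1999) and Crammer and Singer (2001) fit separable data but are not Fisher consistent (Liu, 2007; Tewari and Bartlett, 2007). The loss of Lee *et al.* (2004) is consistent, but can fail on noiseless problems in low dimension (Doğan *et al.*, 2016). The adversarial loss of Fathony *et al.* (2016) has both statistical properties, but its dual variables are coupled by equality constraints. The one-versus-one method (Friedman, 1996) has all three properties, at the price of $k(k-1)/2$ functions.

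Simplex coding (Mroueh *et al.*, 2012; Zhang and Liu, 2014) uses $k-1$ functions, the least number possible for a consistent convex loss (Ramaswamy and Agarwal, 2016). In this framework, Zhang *et al.* (2016) proposed the Reinforced Angle-based MSVM (RAMSVM), which follows Liu and Yuan (2011) in averaging two hinge losses with a weight $\gamma$. It has a box-constrained dual and is Fisher consistent for $\gamma\le1/2$. In their experiments, linear learning favored $\gamma\ge1/2$ and kernel learning favored $\gamma\le1/2$. This raises the question of whether a better combination of hinge losses could serve both purposes and, if not, how many more functions are required.

Earlier work examines this tension for particular losses or families. See Long and Servedio (2013), Doğan *et al.* (2016), Wang and Scott (2020), and Zhang and Agarwal (2020). The general dimension bound of Ramaswamy and Agarwal (2016) does not detect it, since any two of the three properties can be had with $k-1$ functions.

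Our contribution has three parts. First, we prove that a label-symmetric MSVM with all three properties needs exactly $\min\{2k-2,k(k-1)/2\}$ functions. For $k\ge4$, this is twice the number used by RAMSVM. The lower bound follows from a result on general convex losses that needs no smoothness or curvature assumption. Second, we propose an angle-based MSVM that has all three properties, with $2k-1$ functions and $2(k-1)$ dual variables per observation. Third, under a uniform version of the separation property, we study losses whose minimal risk is the Bayes error. Among them, $2k-1$ is optimal under symmetry, and giving up symmetry lowers the optimum to $3k/2+O(\sqrt k)$.

Section 2 gives the definitions and the new loss. Section 3 states the results on Fisher consistency and the number of functions. Section 4 describes the algorithm, and Section 5 discusses what remains open. The proofs are in the appendix.

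## 2 Methodology

Let $k\ge3$. A method with $d$ classification functions consists of a loss and a prediction rule. The loss is a family of convex functions $V_y:\mathbb R^d\to[0,\infty)$, one for each label $y\in\{1,\dots,k\}$. The rule is an arbitrary map $\psi:\mathbb R^d\to\{1,\dots,k\}$. For $p\in[0,\infty)^k$, write

$$S(f,p)=\sum_y p_yV_y(f),\qquad H(p)=\inf_f S(f,p).$$

We use the following properties.

**Fisher consistency.** There is a rule $\psi$ such that $\psi(f)\in\arg\max_jp_j$ whenever $p$ is a probability vector and $f$ minimizes $S(\cdot,p)$.

**Box constraints.** We call $V$ a *box loss* if

$$V_y(f)=\sum_m[h_{ym}(f)]_+=\max_{0\le\alpha_m\le1}\sum_m\alpha_mh_{ym}(f)\tag{1}$$

for finitely many affine functions $h_{ym}$, the *hinges* of class $y$. Each hinge gives one dual variable, constrained only to an interval. The hinges and their number are unrestricted.

**Separation.** A sample is linearly separable if there are $k$ affine scores such that, at each observation, the observed label has the strictly largest score. We call $V$ *separating* if $\inf\sum_iV_{y_i}(f(x_i))=0$ for every finite linearly separable sample, where the infimum is over affine $f$. We call $V$ *uniformly separating* if there is one affine map $F:\mathbb R^k\to\mathbb R^d$ such that

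$$V_y(F(x))=0\quad\text{whenever } x_y\ge 1+\max_{j\ne y}x_j.\tag{2}$$

Thus $F$ converts hard-margin scores into a zero-loss fit, and (2) implies separation.

**Label symmetry.** The permutations $\sigma$ of the labels act linearly on $\mathbb R^d$, and $V_{\sigma(y)}(\sigma f)=V_y(f)$. In other words, the loss does not depend on how the classes are numbered. All the existing methods named in Section 1 are label-symmetric.

**Exactness.** We call $V$ *exact* if, after rescaling, $H(p)=\sum_jp_j-\max_jp_j$. The minimal risk is then the Bayes error. This property is studied by Duchi *et al.* (2018) and, for polyhedral losses, by Finocchiaro *et al.* (2019). The binary hinge loss and the loss of Lee *et al.* (2004) are exact.

An exact loss is Fisher consistent under the rule $\arg\min_yV_y(f)$. Indeed, taking $p$ to be an indicator vector shows that $\sum_y[1-V_y(f)]_+\le1$ for all $f$. At a minimizer, $\sum_yp_y(1-V_y(f))=\max_jp_j$. Hence the numbers $[1-V_y(f)]_+$ sum to one and vanish outside $\arg\max_jp_j$.

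We now introduce the new loss. Let $W_1,\dots,W_k\in\mathbb R^{k-1}$ be the unit vertices of a centered regular simplex. For $f\in\mathbb R^{k-1}$, put $g_j=\langle f,W_j\rangle$, so that the least-angle rule predicts $\arg\max_jg_j$. We train $f$ together with $k$ auxiliary functions $z=(z_1,\dots,z_k)$, using

$$V_y(f,z)=\sum_{j\ne y}\Big\{[z_j]_++\Big[1-z_j-\sum_{c\ne y}z_c+g_j-g_y\Big]_+\Big\}.\tag{3}$$

The auxiliary functions are discarded after training. We call this method the Self-Reinforced Angle-based MSVM (SRAMSVM).

For $z=0$, (3) is the Weston–Watkins loss $\sum_{j\ne y}[1+g_j-g_y]_+$. For $z_j=g_j+1/k$, the second hinge vanishes and (3) becomes $\sum_{j\ne y}[g_j+1/k]_+$, a rescaling of the loss of Lee *et al.* (2004). The sum $\sum_jz_j(x)$ therefore acts as a combination weight, which is learned within the convex program and may vary with $x$. A related device appears in disjunctive programming (Balas, 1985).

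## 3 Fisher Consistency and the Number of Functions

### 3.1 Label-symmetric Losses

Let $d_k=\min\{2k-2,\ k(k-1)/2\}$. Our main result is the following.

**Theorem 1.** *For $k\ge3$, the least $d$ for which there is a label-symmetric, separating and Fisher consistent box loss on $\mathbb R^d$ is $d_k$. The minimum is attained by a uniformly separating loss.*

From Theorem 1, one-versus-one uses the fewest functions in this class for $k=3,4$, and for no larger $k$. The value $2k-2$ is attained by a Weston–Watkins loss whose margins are learned within a permutohedron. The theorem also shows that no symmetric combination of angle-based hinge losses is both separating and Fisher consistent.

One might try to avoid the lower bound by smoothing the hinges, or by coupling a few dual variables. The next theorem shows what this costs. A convex function has *rank at most $r$* if it depends on $f$ through $r$ linear forms. A nondecreasing function $\Gamma$ gives a *comparison inequality* if, for all distributions and all classification functions $f$,

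$$\Pr\{\psi(f(X))\ne Y\}-\text{Bayes error}\ \le\ \Gamma\Big(EV_Y(f(X))-\inf_{f'}EV_Y(f'(X))\Big).$$

Here the infimum is over measurable functions. For the binary hinge loss, $\Gamma$ can be linear (Bartlett *et al.*, 2006).

**Theorem 2.** *Let $k\ge3$, and let $V$ be a label-symmetric, separating convex loss on $\mathbb R^d$ with $d<d_k$. Suppose that $V_1$ is a finite sum of nonnegative convex functions of rank at most $k-2$. Then for every prediction rule there is $c>0$ such that every comparison inequality satisfies $\Gamma(\eta)\ge c\sqrt\eta$ for all small $\eta>0$.*

The dimension, the rank and the exponent are all sharp. The dimension is sharp by Theorem 1 and Lemma 1 in the appendix. For the rank, the loss of Fathony *et al.* (2016),

$$V_y=\max_{T\ne\emptyset}\frac{\sum_{j\in T}g_j+|T|-1}{|T|}-g_y,$$

is symmetric, separating, polyhedral and exact, and has rank $k-1$. For the exponent, the squared Weston–Watkins loss has a square-root inequality (Awasthi *et al.*, 2022).

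The square-root lower bounds of Frongillo and Waggoner (2021) and Mao *et al.* (2024) assume that the loss is smooth and curved. Theorem 2 uses its additive structure instead. For example, it applies to $\sum_{j\ne y}\phi(g_y-g_j)$ for every convex $\phi\ge0$ with $\phi(+\infty)=0$. Mohri and Zhong (2026) announce linear bounds for multiclass sum losses built from functions with a linear core. By Theorem 2, such a bound cannot hold for a loss of this pairwise form when $k\ge3$. Their binary results are unaffected.

### 3.2 The Self-Reinforced Loss

The loss that attains $2k-2$ in Theorem 1 has exponentially many hinges. With one more function, SRAMSVM needs only $2(k-1)$ hinges per class, and it predicts by the least angle.

**Theorem 3.** *The loss (3) is a label-symmetric, uniformly separating and exact box loss on $\mathbb R^{2k-1}$. Let $\hat y$ be the least-angle prediction, with ties broken arbitrarily.*

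*(a) The rule $\hat y$ is Fisher consistent and satisfies the comparison inequality with $\Gamma(\eta)=k\eta$.*

*(b) We have $I(\hat y\ne y)\le2V_y(f,z)$.*

*(c) If $V_y(f,z)=0$, then $g_y-g_j\ge1$ for all $j\ne y$, and $V_y(f,0)=0$.*

Suppose that all coordinates range over one linear function space containing the constants. By (b) and the two substitutions in Section 2, a risk minimizer has error at most twice the smaller of the minimal risks of the two losses that (3) combines. By (c), on separable data the zero-loss solution of least norm has $z=0$ and is the usual maximum-margin classifier.

### 3.3 Exact Losses and Losses without Symmetry

The next theorem shows that SRAMSVM is optimal in its class, and that symmetry has a price.

**Theorem 4.** *Let $k\ge3$, and consider exact, uniformly separating box losses on $\mathbb R^d$.*

*(a) Among label-symmetric losses, the least possible $d$ is $2k-1$.*

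*(b) Among all losses, the least possible $d$ satisfies*

$$\tfrac32k-2\ \le\ d\ \le\ 3L^2+2L-1=\tfrac32k+O(\sqrt k),\qquad L=\lceil\sqrt{k/2}\,\rceil.$$

*The upper bound is achieved with $O(k)$ hinges per class.*

By (b), symmetry cannot be dropped from Theorem 1 for large $k$. However, $k-1$ functions remain too few.

**Proposition 1.** *For $k\ge3$, every Fisher consistent, uniformly separating box loss on $\mathbb R^d$ has $d\ge k$.*

Table 1 collects these results.

**Table 1.** Least number of functions for a uniformly separating box loss.

| | Fisher consistent | Exact |
|---|---|---|
| Label-symmetric | $\min\{2k-2,\ k(k-1)/2\}$ | $2k-1$ |
| Unrestricted | between $k$ and $3k/2+O(\sqrt k)$ | $3k/2+O(\sqrt k)$ |

## 4 Algorithm

The coordinate descent approach of Zhang *et al.* (2016) applies to any box loss. Let $x_i\in\mathbb R^q$ include the intercept, let the classification functions be $Bx$, and write the hinges of observation $i$ as $b_{im}+w_{im}^TBx_i$. The dual of minimizing $n^{-1}\sum_iV_{y_i}(Bx_i)+\frac\lambda2\|B\|_F^2$ is

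$$\min_{0\le\alpha_{im}\le1}\ \frac1{2n\lambda}\Big\|\sum_{i,m}\alpha_{im}w_{im}x_i^T\Big\|_F^2-\sum_{i,m}\alpha_{im}b_{im},$$

with $B=-(n\lambda)^{-1}\sum_{i,m}\alpha_{im}w_{im}x_i^T$. The exact coordinate update projects

$$\alpha_{im}+\frac{n\lambda\,(b_{im}+w_{im}^TBx_i)}{\|w_{im}\|^2\|x_i\|^2}$$

onto $[0,1]$. For kernel learning, one replaces inner products of predictors by kernel values.

For SRAMSVM there are $2n(k-1)$ dual variables, compared with $nk$ for RAMSVM. The second hinge in (3) has gradient $W_j-W_y$ in $f$ and $e_y-e_j-\mathbf 1$ in $z$. An update therefore changes two of the scores $g_j$, two of the functions $z_j$, and a shift common to all $z_j$. If the shift and $\sum_jz_j$ are stored separately, each update in linear learning takes $O(q)$ operations.

## 5 Discussion

For label-symmetric losses, we have found the exact number of functions needed to combine Fisher consistency, separation and box constraints. Averaging hinge losses on the same $k-1$ functions cannot achieve this combination. A second set of functions can, and SRAMSVM uses it to learn the combination weight.

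Two questions remain open. One is the lower left entry of Table 1. The other is whether a symmetric loss with $2k-2$ functions can have all three properties with polynomially many hinges. Note also that separation refers to zero training loss, which is a stronger demand than zero training error. We have not studied the numerical performance of SRAMSVM.

## Appendix

Write $V(f)=(V_1(f),\dots,V_k(f))$ and $\mathcal V=\{v\in\mathbb R^k:v\ge V(f)\text{ for some }f\}$. The set $\mathcal V$ is convex. For a box loss it is a polyhedron, each of its vertices has the form $V(f)$, and $H(p)$ is attained. Let $U=\{x\in\mathbb R^k:\sum_jx_j=0\}$. For a rule $\psi$ and $a>0$, define

$$D(a)=\sup_{f,p}\Big\{a\big(\max_jp_j-p_{\psi(f)}\big)-\big(S(f,p)-H(p)\big)\Big\}\ge0,$$

where $p$ ranges over probability vectors.

### A.1 Two Lemmas

The first lemma is a form of the linear bound of Frongillo and Waggoner (2021).

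**Lemma 1.** *A Fisher consistent box loss has a rule with $D(a)=0$ for all small $a$.*

*Proof.* Let $\psi_0$ be a consistent rule, and let $V(f_1),\dots,V(f_N)$ be the vertices of $\mathcal V$. Both $S(f_r,p)-H(p)$ and $\max_jp_j-p_{\psi_0(f_r)}$ are nonnegative and piecewise linear in $p$, and the second vanishes wherever the first does. Comparing them at the vertices of a common triangulation gives $\kappa>0$ such that the first is at least $\kappa$ times the second, for all $r$ and $p$.

Every $V(f)$ dominates a convex combination of the $V(f_r)$. Choose $r$ with weight at least $1/N$, and put $\psi(f)=\psi_0(f_r)$. Then $D(a)=0$ for $a\le\kappa/N$. ∎

**Lemma 2.** *If $\varepsilon>D(a)$, then for every $f$ and every label $i$ there is $f'$ with*

$$V(f')\le V(f)+a(e_{\psi(f)}-e_i)+\varepsilon\mathbf 1.$$

*For a box loss, this also holds with $\varepsilon=D(a)$.*

*Proof.* If the right side is not in $\mathcal V$, a separating hyperplane gives a probability vector $p$ with $S(f,p)+a(p_{\psi(f)}-p_i)+\varepsilon\le H(p)$. Hence $\varepsilon\le D(a)$. For a box loss, $\mathcal V$ is closed, so we may let $\varepsilon\downarrow D(a)$. ∎

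### A.2 Proof of Theorem 2

We shall prove that

$$\liminf_{a\downarrow0}D(a)/a^2>0.\tag{4}$$

To see that this suffices, suppose $D(a)\ge ca^2$. Choose $(f,p)$ whose conditional excess error $r$ and conditional excess risk $\rho$ satisfy $ar-\rho\ge ca^2/2$. Then $r\ge ca/2$ and $\rho\le ar$. Give this pair mass $ca/(2r)$, and put the remaining mass on a point with conditional excess risk at most $ca^2/2$. The excess error is at least $ca/2$, and the excess risk is at most $ca^2$. Hence $\Gamma(ca^2)\ge ca/2$.

Suppose that (4) fails. Then there is a sequence of pairs $(a,\varepsilon)$ with

$$a\to0,\qquad\varepsilon>D(a),\qquad\sqrt\varepsilon/a\to0.\tag{5}$$

In particular $H(\mathbf 1)>0$, since otherwise $D(a)\ge a$. Choose an inner product for which the permutations act orthogonally. Write $V_1=\sum_m\phi_m$, where $\phi_m\ge0$ is convex and depends only on the projection of $f$ onto a subspace $R_m$ of dimension at most $k-2$.

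The idea is to keep two classes tied while the others fade away. The slope of each $\phi_m$ in the direction that breaks the tie cannot change along this path. This will force one summand to involve every class.

**Step 1: monotone directions.** Let $C_y=\{x\in U:x_y\ge x_j\text{ for all }j\}$. We construct a symmetric loss $\tilde V\le V$ with the same function $H$, and a nonzero equivariant linear map $A:U\to\mathbb R^d$, such that

- $\tilde V_1=\sum_m\tilde\phi_m$ with $\tilde\phi_m$ convex and $0\le\tilde\phi_m\le\phi_m$;
- $\tilde V_y$ is nonincreasing in every direction $Ax$ with $x\in C_y$.

Start with $\tilde V=V$. Take increasing, permutation-invariant finite samples whose union is dense in $U$, with the points of class $y$ in the interior of $C_y$. By separation, some affine map $b_n+A_nx$ has total loss at most $1/n$ on the $n$th sample. Averaging over permutations, we may take $b_n$ invariant and $A_n$ equivariant. We may also take $b_n$ orthogonal to the space $Z$ of invariant vectors along which all $\tilde V_y$ are constant.

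We have $s_n=\|b_n\|+\|A_n\|\to\infty$. Otherwise a limiting map would have zero loss on every $C_y$, and evaluating it at $0$ would give $H(\mathbf 1)=0$. Let $(b,A)$ be a limit point of $(b_n,A_n)/s_n$. For a sample point $x$ of class $y$, the vectors $b_n+A_nx$ eventually lie in $\{\tilde V_y\le1\}$. Hence $b+Ax$ lies in the closed cone of directions along which $\tilde V_y$ is nonincreasing. By density and scaling, this cone contains $b$ and $AC_y$.

If $A\ne0$, we are done. Otherwise $b\ne0$, and we replace $\tilde V_y(f)$ and $\tilde\phi_m(f)$ by their limits along $f+sb$ as $s\to\infty$. These limits are monotone, because a convex function bounded above on a ray is nonincreasing along it. The replacement preserves $H$, symmetry and separation, and it enlarges $Z$. The process therefore ends with $A\ne0$.

**Step 2: only one direction can break a tie.** Let $\tau$ exchange labels 1 and 2, and let $G$ be the group of permutations of $\{3,\dots,k\}$. Let $O$ be the space of vectors fixed by $G$ and negated by $\tau$. We claim that $O$ is spanned by $v=A(e_1-e_2)$.

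The representations $U$ and $\Lambda^2U$ are irreducible (Fulton and Harris, 1991, Proposition 3.12). Their dimensions are $k-1$ and $(k-1)(k-2)/2$, and $\Lambda^2\mathbb R^k\cong U\oplus\Lambda^2U$. Each $w\in O$ defines an equivariant map on $\Lambda^2\mathbb R^k$ by $e_{\sigma(1)}\wedge e_{\sigma(2)}\mapsto\sigma w$. An invariant subspace containing a nonzero element of $O$ thus has dimension at least

$$\min\{k-1,\ (k-1)(k-2)/2\}=d_k-(k-1).$$

By irreducibility, $A$ is injective. The invariant subspace $(AU)^\perp$ has dimension $d-(k-1)$, which is too small. Projection onto it preserves $O$, so $O\subset AU$, and the claim follows.

**Step 3: dual certificates.** Let $p_t=(1,1,t,\dots,t)$, $H_t=H(p_t)$ and $E_t(f)=S(f,p_t)-H_t$. If a sum of finite convex functions is bounded below, its terms have affine minorants that add up to its infimum (Rockafellar, 1970, Theorem 16.4). For $0<t\le1$, we may therefore choose affine functions $\ell_m^t\le\tilde\phi_m$ and $\mu_y^t\le\tilde V_y$ with

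$$\sum_m\ell_m^t+\mu_2^t+t\sum_{y\ge3}\mu_y^t\equiv H_t.\tag{6}$$

Put $\ell^t=\sum_m\ell_m^t$. Subtracting (6) from $S(\cdot,p_t)$ gives

$$0\le\phi_m-\ell_m^t\le V_1-\ell^t\le E_t.\tag{7}$$

The terms $\ell_m^t$, $\mu_2^t$ and $t\mu_y^t$ are bounded above on the unit ball, uniformly in $t$, and their sum is nonnegative. Their coefficients are therefore bounded uniformly in $t$. Let $\beta_m(t)=\langle\nabla\ell_m^t,v\rangle$.

**Step 4: the slopes are constant.** Fix $t_0\in(0,1)$. We show that

$$\beta_m(t_0)=\beta_m(1)\ \text{ for all }m,\qquad\sum_m\beta_m(t_0)\ne0.\tag{8}$$

Take $(a,\varepsilon)$ far along the sequence (5). Put $N=\lceil\varepsilon^{-1/2}\rceil$, $\Delta=(1-t_0)/N$ and $\eta=(k+1)\varepsilon$. We may assume $\Delta\le t_0/2$. Consider a grid point $t\in\{t_0,t_0+\Delta,\dots,1-\Delta\}$, and choose $f$ with $E_t(f)\le\varepsilon$.

If $\psi(f)\ge3$, the definition of $D(a)$ gives $a\Delta\le a(1-t)\le\eta$, which contradicts (5). Hence $j=\psi(f)\in\{1,2\}$. Apply Lemma 2 with the other label $i\in\{1,2\}$. The resulting $f'$ satisfies $E_t(f')\le\eta$ and $V_i(f')-V_i(f)\le-a+\varepsilon$. The risk cannot fall by more than $\varepsilon$, and each $V_y$ with $y\ge3$ rises by at most $\varepsilon$. Therefore $V_j(f')-V_j(f)\ge a-k\varepsilon$.

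Define

$$f^+=\frac1{2|G|}\sum_{\sigma\in G}\sigma(f'+\tau f),\qquad f^-=\tau f^+.$$

By symmetry and convexity, $E_t(f^\pm)\le\eta$. By Step 2, $f^+-f^-=\theta v$ for some real $\theta$. Applying (7) at each point in these averages shows that $\ell^t(f^+)-\ell^t(f^-)$ is within $\eta$ of

$$\tfrac12\{V_1(f')-V_1(f)-V_2(f')+V_2(f)\}.$$

Consequently,

$$|\theta|\,\Big|\sum_m\beta_m(t)\Big|\ge a-\tfrac32\eta\ge\tfrac12a.$$

At $t=t_0$, this proves the second part of (8). Since the slopes are bounded, it also gives $|\theta|\ge c_1a$ for a constant $c_1>0$.

Let $\delta_t=2H_t-H_{t-\Delta}-H_{t+\Delta}$. Then $E_{t+\Delta}+E_{t-\Delta}=2E_t+\delta_t$, so $E_{t+\Delta}(f^\pm)\le2\eta+\delta_t$. By (7), the affine function $\ell_m^t-\ell_m^{t+\Delta}$ takes values in $[-\eta,\,2\eta+\delta_t]$ at both $f^+$ and $f^-$. Hence

$$c_1a\,|\beta_m(t+\Delta)-\beta_m(t)|\le3\eta+\delta_t.$$

The function $H_t$ is nonnegative, nondecreasing and concave. The sum of the $\delta_t$ over the grid telescopes, and is at most $H_{t_0}-H_{t_0-\Delta}\le2\Delta H_1/t_0$. Therefore

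$$|\beta_m(1)-\beta_m(t_0)|\le\frac{3N\eta+2\Delta H_1/t_0}{c_1a}=O(\sqrt\varepsilon/a)\to0,$$

which proves (8).

**Step 5: one summand has rank at least $k-1$.** For an affine function $\ell$, put $\hat\ell=A^T\nabla\ell\in U$. For $c\ne y$, the cone $C_y$ contains $\mathbf 1/k-e_c$. By Step 1, every affine minorant $\ell$ of $\tilde V_y$ has $\hat\ell_c\ge0$ for $c\ne y$. With $y=1$, this applies to each $\ell_m^t$.

Let $t\downarrow0$ along a subsequence on which all terms of (6) converge. For $y\ge3$, the limit of $t\mu_y^t$ is affine and nonpositive, hence constant. The other limits thus satisfy $\sum_m\hat\ell_m^0+\hat\mu_2^0=0$. Their coordinates $c\ge3$ are nonnegative, so these all vanish. Thus $\hat\ell_m^0$ is a multiple of $e_2-e_1$. It lies in $A^TR_m$, because the gradient of an affine minorant of $\phi_m$ lies in $R_m$. By (8), it is nonzero whenever $\beta_m(1)\ne0$.

By (8), we can fix $m$ with $\xi=\hat\ell_m^1\ne0$. The sign pattern gives $\xi_1<0\le\xi_j$ for every $j\ne1$. In particular $\beta_m(1)=\xi_1-\xi_2\ne0$, and so $e_2-e_1\in A^TR_m$.

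Now repeat the argument with any $j\ne1$ in place of label 2, keeping the same certificate at the uniform vector $p_1$. Since $\xi_1-\xi_j\ne0$, we obtain $e_j-e_1\in A^TR_m$ for the same $m$. Hence $\dim R_m\ge k-1$, a contradiction. ∎

### A.3 Proof of Theorem 1

A hinge has rank at most one. For $d<d_k$, (4) contradicts Lemma 1, which proves the lower bound. For the upper bound we give two symmetric box losses, both with the rule $\arg\min_yV_y$.

**A loss with $k(k-1)/2$ functions.** Let $f_{ij}=-f_{ji}$ and $V_y=\sum_{j\ne y}[1-f_{yj}]_+$. The map $f_{ij}=x_i-x_j$ satisfies (2). At a minimizer, $f_{ij}\ge1$ if $p_i>p_j$, and $|f_{ij}|\le1$ if $p_i=p_j>0$. If $r$ labels have the largest probability, each of them has loss at most $2(r-1)$, while every other label has loss at least $2r$. The loss is therefore Fisher consistent.

**A loss with $2k-2$ functions.** For $u,\zeta\in U$, write $\zeta(T)=\sum_{j\in T}\zeta_j$ and $b(s)=-s(k-s)/k$. Define

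$$V_y(u,\zeta)=\sum_{j\ne y}[1+\zeta_j+u_j-u_y]_++M\sum_{T\subset\{1,\dots,k\}}[b(|T|)-\zeta(T)]_+.$$

Taking $\zeta=0$ and $u$ equal to the centered scores verifies (2).

The second sum vanishes on a permutohedron $\Pi$. By Hoffman's (1952) error bound, it is at least a positive constant times the distance from $\zeta$ to $\Pi$. The first sum is Lipschitz in $\zeta$, uniformly in $u$. We can therefore fix $M$ so that every minimizer, for every probability vector, has $\zeta\in\Pi$. On $\Pi$, we have $1+\zeta_j\ge1/k$ for all $j$.

Suppose that $j$ has the smallest loss at a minimizer, and that $p_i>p_j$. Exchanging coordinates $i$ and $j$ changes the risk by $(p_i-p_j)(V_j-V_i)\le0$. Hence $V_i=V_j$, and the exchanged point has the same loss vector. The midpoint of the two points is again a minimizer, with the same losses for all labels of positive probability. Call it $(u,\zeta)$. Then $u_i=u_j$, $\zeta_i=\zeta_j$, and $V_i\le V_y$ whenever $p_y>0$.

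We claim that $1+\zeta_i+u_i-u_y>0$ whenever $p_y>0$. Otherwise $u_y>u_i$, and a termwise comparison gives

$$V_i-V_y\ge1+\zeta_y+u_y-u_i>0,$$

a contradiction. The same claim holds with $j$ in place of $i$.

Next, no constraint $\zeta(T)\ge b(|T|)$ with $j\in T$ and $i\notin T$ is tight. Indeed, since $\zeta_i=\zeta_j$ and $b$ is strictly convex,

$$2\zeta(T)=\zeta(T\cup\{i\})+\zeta(T\setminus\{j\})\ge b(|T|+1)+b(|T|-1)>2b(|T|).$$

Hence $\zeta+s(e_i-e_j)\in\Pi$ for small $s>0$. By the claim, this move changes the risk by $s\{(1-p_i)-(1-p_j)\}<0$. This contradiction proves Fisher consistency. ∎

### A.4 Proof of Theorem 3

Symmetry is clear. The map $f\mapsto g$ is onto $U$, and taking $z=0$ gives (2).

Put $u=g-z$ and $\omega=1-\sum_jz_j$. The second hinge in (3) is $\omega+u_j-u_y$. Choose $c\in\arg\max_ju_j$, and let $s_j=[z_j]_++[\omega]_+I(j=c)$. Then $\sum_js_j\ge1$ and $V_y\ge\sum_{j\ne y}s_j$. For every nonempty set $T$ of labels, it follows that

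$$\sum_{y\in T}(1-V_y)\le1-\sum_{j\notin T}s_j.\tag{9}$$

Thus the numbers $t_y=[1-V_y]_+$ sum to at most one, and the conditional risk is at least $1-\max_jp_j$. The point $z=e_i$, $g=e_i-\mathbf 1/k$ has $V_y=I(y\ne i)$, so the loss is exact.

For $y\ne\hat y$, the hinges $[z_j]_+$ and the second hinge with $j=\hat y$ together give $V_y\ge1-z_{\hat y}$. Also $V_y\ge z_{\hat y}$, which proves (b).

Let $t=\sum_{y\ne\hat y}t_y$. The bound $V_y\ge1-z_{\hat y}$ gives $t\le(k-1)[z_{\hat y}]_+$. If $t>0$, then (9) gives $t\le1-[z_{\hat y}]_+$. In all cases $t\le1-1/k$. Since $t_{\hat y}\le1-t$, the conditional excess risk is at least

$$\max_jp_j-\sum_yp_yt_y\ge(1-t)\big(\max_jp_j-p_{\hat y}\big)\ge\frac1k\big(\max_jp_j-p_{\hat y}\big).$$

This gives Fisher consistency, and integration completes (a).

Finally, $V_y=0$ forces $z_j\le0$ for all $j\ne y$. The second hinges then give (c). ∎

### A.5 Proof of Theorem 4

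Let $F(x)=b+Ax$ satisfy (2). For a hinge $h$, put $\hat h=A^T\nabla h\in\mathbb R^k$. Call $h$ *passive* if $\hat h=0$.

**Lemma 3.** *Let $V$ be a Fisher consistent, uniformly separating box loss.*

*(i) A hinge of class $y$ has $\hat h\in U$ and $\hat h_j\ge0$ for $j\ne y$. A passive hinge is nonpositive on the image of $F$.*

*(ii) Let $c\ne y$. If a hinge of class $y$ is positive at a minimizer of $V_y+V_c$, then $\hat h$ is a nonnegative multiple of $e_c-e_y$.*

*(iii) The map $A$ is injective on $U$.*

*Proof.* The function $h\circ F$ is nonpositive on the set in (2), which has recession directions $\pm\mathbf 1$ and $-e_j$ for $j\ne y$. This gives (i).

Fisher consistency at $e_y$ and $e_c$ implies $H(e_y+e_c)>0$. By linear programming duality, there are weights $\alpha_h\in[0,1]$ on the hinges of these two classes with $\sum_h\alpha_hh\equiv H(e_y+e_c)$. Then $\sum_h\alpha_h\hat h=0$. By (i), each hinge with $\alpha_h>0$ has $\hat h$ proportional to $e_c-e_y$. A hinge that is positive at a minimizer has $\alpha_h=1$, which gives (ii).

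Evaluating the identity at $b$ shows that some hinge with $\alpha_h>0$ is not passive. Hence the range of $A^T$ contains every $e_c-e_y$, which gives (iii). ∎

**The lower bound in (b).** By exactness, the vertices of $\mathcal V$ are $\mathbf 1-e_c$. Choose points $a_c$ with $V(a_c)=\mathbf 1-e_c$. They all minimize $\sum_yV_y$. Each $[h]_+$ is therefore affine on their convex hull, and there it equals either $h$ or $0$.

Let $G_y$ be the sum of $[h]_+$ over the passive hinges of class $y$, and define the matrix

$$J_{yc}=1-G_y(a_c).$$

It is nonnegative and has unit diagonal. Move from $a_c$ far in the direction $-Ae_c$. For $y\ne c$, Lemma 3 shows that no hinge of class $y$ increases, and that each positive non-passive hinge becomes negative. At the resulting point, $V_y=G_y(a_c)$ for all $y\ne c$. Hence

$$\sum_{y\ne c}G_y(a_c)\ge H(\mathbf 1-e_c)=k-2.$$

Every column sum of $J$ is thus at most 2. The eigenvalues of $J$ have modulus at most 2 and add up to $k$, so $\operatorname{rank}J\ge k/2$.

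Each row of $J$ lists the values at $a_1,\dots,a_k$ of an affine function whose gradient is orthogonal to $AU$. Such functions form a space of dimension $d-k+2$. Therefore $d\ge3k/2-2$.

**Part (a).** Theorem 3 gives the upper bound. For a symmetric loss, averaging lets us take $F$ equivariant and $\sigma a_c=a_{\sigma(c)}$. Since $G_y(f)=\lim_{s\to\infty}V_y(f+sAe_y)$, the family $(G_y)$ is symmetric. All off-diagonal entries of $J$ are then equal, and at most $1/(k-1)<1$. Thus $G_1(a_c)>0=G_1(a_1)$ for $c\ne1$.

The function $G_1$ is well defined on the quotient $Q=\mathbb R^d/AU$. It distinguishes $a_1$ from $a_2$, so the equivariant map $x\mapsto\sum_cx_ca_c$ embeds the irreducible representation $U$ in $Q$. It also distinguishes the invariant points $\bar a=k^{-1}\sum_ca_c$ and $b$, because $G_1(\bar a)>0=G_1(b)$. Hence $Q$ contains a nonzero invariant vector, which lies outside that copy of $U$. Therefore $\dim Q\ge k$ and $d\ge2k-1$.

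**The upper bound in (b).** It suffices to treat $K=2L^2\ge k$ classes. Deleting the extra labels preserves exactness. It also preserves (2), if each deleted label is given the mean of the remaining scores minus one.

Group the labels into pairs $P=\{P^-,P^+\}$, arranged in an $L\times L$ array and indexed by $P=(i,l)$. The classification functions are $u\in\mathbb R^K$ modulo constants, one coordinate $w_P$ for each pair, and $r,c\in\mathbb R^L$. Their number is $3L^2+2L-1$.

For a probability vector $\pi$, let $v_P=\pi_{P^+}-\pi_{P^-}$. Define the point $a(\pi)$ by

$$w_P=\pi_{P^+}+\pi_{P^-},\qquad r_i=\sum_lv_{il},\qquad c_l=\sum_iv_{il},$$

$$u_{(i,l)^-}=\sum_{l'<l}v_{il'},\qquad u_{(i,l)^+}=\sum_{l'\le l}v_{il'}.$$

Let $T$ be a set of at least two labels that contains no complete pair. We claim that there are distinct $y,j\in T$, a linear form $\rho(r,c)$, and a set $\mathcal B$ of pairs disjoint from $T$, such that

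$$u_j-u_y+\rho=\sum_{P\in\mathcal B}\pm v_P\quad\text{at every }a(\pi).\tag{10}$$

There are three cases.

1. Suppose $T$ lies in one row. Take any distinct $y,j\in T$. Then $u_j-u_y$ is a signed sum of entries $v_{il}$ of that row. Subtracting the corresponding column sums $c_l$ leaves only entries of other rows.
2. Suppose that, in some row, a member $P^+$ of $T$ has a label $Q^-$ as the next member of $T$. Their scores differ by the sum of the entries strictly between $P$ and $Q$, so we take $\rho=0$.
3. Otherwise $T$ meets at least two rows. In each of them, the first member has sign $-$ or the last member has sign $+$. For such a member $y$ in row $i$, the form $u_y$ or $u_y-r_i$, respectively, involves only pairs disjoint from $T$. Subtract two such forms from different rows.

Call each resulting $(y,j,\rho,\mathcal B)$ a *link*. Up to reversal, there are at most two links between any two labels.

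Put $\omega=1-\sum_Pw_P$. For a label $y$ in the pair $P=\{y,y'\}$, start with

$$V_y=\sum_{Q\ne P}[w_Q]_++\tfrac12[w_P+K\omega+u_{y'}-u_y]_++K[-\omega]_+.$$

For each link, add

$$\tfrac12\Big[K\omega-\sum_{Q\in\mathcal B}w_Q\pm(u_j-u_y+\rho)\Big]_+$$

to $V_y$ with the plus sign, and to $V_j$ with the minus sign. Each class now has $O(K)$ hinges. Taking $w=0$, $r=c=0$ and $u=Kx$ verifies (2).

At $a(\pi)$ we have $\omega=0$. The link terms vanish, by (10) and $|v_P|\le w_P$, and so $V_y=1-\pi_y$. Hence $H(p)\le\sum_jp_j-\max_jp_j$.

For the reverse inequality, we show that every set $T$ of $s\ge2$ labels satisfies

$$\sum_{y\in T}V_y\ge(s-1)(1-\omega)+K[\omega]_+\ge s-1.\tag{11}$$

The coefficient of $[w_Q]_+$ on the left is $s-|T\cap Q|$. For a pair $P\subset T$, the other terms of its two labels contribute at least $w_P+K[\omega]_+$. This proves (11) when $T$ contains a complete pair.

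Otherwise, take a link for $T$. The terms $[w_Q]_+$ contribute at least $(s-1)(1-\omega)+\sum_{Q\in\mathcal B}[w_Q]_+$. The two link terms contribute at least $[K\omega-\sum_{Q\in\mathcal B}w_Q]_+$. Adding these bounds proves (11).

Finally, applying (11) to the level sets of $p$, and $V_y\ge0$ to singletons, gives

$$S(\cdot,p)=\int_0^{\max_jp_j}\sum_{y:\,p_y>t}V_y\,dt\ \ge\ \sum_jp_j-\max_jp_j.$$

The loss is therefore exact. ∎

### A.6 Proof of Proposition 1

Suppose $d\le k-1$. By Lemma 3, $d=k-1$ and $F$ is onto. We may thus regard the loss as a function of $x\in\mathbb R^k$ modulo constants. Passive hinges are nonpositive constants and can be removed.

Keep classes 1, 2 and 3, and delete every hinge that involves another score. The reduced loss is Fisher consistent: by Lemma 3(i), each of its minimizers extends to a minimizer of the original loss when the other scores are set low enough. We may therefore assume $k=3$.

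Since $\mathcal V$ has finitely many vertices, we can choose $t\in(0,1)$ so small that every minimizer for $p=(1,1,t)$ also minimizes $V_1+V_2$. By Lemmas 1 and 2, there are two such minimizers $x,x'$ with $V(x')-V(x)=a(e_2-e_1)$ for some $a>0$. Equality holds in Lemma 2 because all three weights are positive. Put $v=x'-x$ and $o=(x+x')/2$. Every $[h]_+$ is affine on this segment, so a hinge that vanishes at $o$ has zero slope along $v$.

No hinge of class 1 or 2 with $\hat h_3>0$ is positive at $o$, since lowering $x_3$ would then reduce $V_1+V_2$. Fisher consistency gives $V_3(o)>0$, so raising $x_3$ reduces $V_3$. By optimality, some hinge $h^*$ of class 1 or 2 with $\hat h_3^*>0$ must vanish at $o$. Say that it belongs to class 1; the other case is the same with labels 1 and 2 exchanged.

Since $V_3$ is positive and constant on the segment, $v_3$ is a weighted average of $v_1$ and $v_2$. Also $v_1\ne v_2$, because $v$ is not constant. The zero slope of $h^*$ reads

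$$\hat h_2^*(v_2-v_1)+\hat h_3^*(v_3-v_1)=0,$$

which forces $v_3=v_1$. The zero slope of $V_3$ then shows that every hinge of class 3 that is positive at $o$ has $\hat h_2=0$. We already know that every positive hinge of class 2 has $\hat h_3=0$.

All positive hinges of classes 2 and 3 therefore have $\hat h_1>0$. Lowering $x_1$ far enough gives $V_2=V_3=0$. This point is a minimizer for both $e_2$ and $e_3$, which contradicts Fisher consistency. ∎
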